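# ADDER: Optimal Recovery and Client Restitution in Partial Synchrony for Ledgers with Locked Stake and Fixed Supply

Claude

*Autonomous unpublished manuscript*

## Abstract

When a third of the validators of a Proof-of-Stake ledger misbehave, they can make clients accept conflicting payments. Known protocols that recover from such an attack and repay every client need timing assumptions beyond partial synchrony, and they cap the value being confirmed. We determine exactly what is possible under partial synchrony alone, for a static set of $n$ validators with $D$ permanently locked coins each and a fixed liquid supply $L$.

Call a protocol *self-healing* if it is live against $f<n/3$ Byzantine validators and, after any safety violation, against $b\ge n-2f$ of them. Let $g=n-f-b$ and, when $g\ge1$, let $K=\lfloor (n-b)/g\rfloor$. We prove that a deterministic self-healing protocol can honor every accepted payment, without minting coins or slashing correct validators, if and only if $g\ge 1$ and
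$$(K-1)L\le\big(n-2f+(K-2)g\big)D .$$
This follows from an exact price for double-spending. Over any sequence of forks and merges, the first extra copy of the supply costs the adversary $n-2f$ validators, and each further copy costs $g$.

Our protocol, ADDER, attains this price with no cap on transaction volume. It suffers at most $\lfloor\log_2K\rfloor$ consistency violations in its lifetime, which is optimal for self-healing protocols. For $f\approx n/3$, the previous $5/9$ bound on partially synchronous recovery is thus the second term of a tight sequence $1/3,\ 5/9,\ 13/21,\ 29/45,\dots$ that tends to $2/3$.

| Protocol | Network | Byzantine recovery resilience | Full reimbursement | Economic constraint |
|---|---|---|---|---|
| Recoverable BFT [4, 5] | partial synchrony | $<5n/9$ | not against arbitrary delays | – |
| Lewis-Pye and Roughgarden [3] | delay bound $\Delta^*$ | $<2n/3$ | no | – |
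| CoBRA [1] | delay bound $\Delta^*$ | $<2n/3$ | yes | volume cap per $\Delta^*$ |
| **ADDER** | partial synchrony | $<2n/3$ | yes | locked stake, optimal bound on supply |

*Table 1. Recovery and reimbursement for $n=3f+1$.*

## 1. Introduction

A quorum-based Proof-of-Stake ledger is safe while fewer than a third of its validators misbehave. A larger coalition can fork it, pay the same coins to several merchants, and collect goods from all of them. Slashing punishes the coalition. The merchants also need their money, and a ledger on which they can spend it.

CoBRA [1] formalized this goal as *economic restitution* and achieved it against fewer than $2n/3$ Byzantine validators. It assumes a known bound $\Delta^*$ on every message delay and limits the value finalized within that time. An attacker preparing a fork has every reason to break such a bound. Yet the bound has seemed necessary. In partial synchrony the depth of a rollback cannot be bounded [3], and [1] infers that full reimbursement is unavailable there.

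With a fixed supply, however, each branch of a fork holds the same amount of money no matter how long it grows. This bounds the loss of a ledger that forks once and then stops. A ledger that must continue faces three further problems:

- The remaining Byzantine validators may fall silent. Quorums must then shrink, and the smaller quorums can be forked again.
- Reimbursed coins circulate, so the next fork multiplies a larger supply.
- Old branches may keep running, and validators may disagree about who has been caught.

This leads to our question: *without synchrony, when can a ledger keep running after an attack and still pay every client in full?*

### 1.1 Related Work

**Recovery.** Partially synchronous protocols recover from fewer than $5n/9$ Byzantine validators. They handle larger coalitions only if enough members keep participating [4, 5]. Orcaella [6] proves tight limits on restarts that must themselves be safe under arbitrary delays. With a bound $\Delta^*$, Lewis-Pye and Roughgarden [3] tolerate fewer than $2n/3$ faults with two violations. After the first violation, their liveness guarantee covers fewer than $5n/9$ faults.

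**Reimbursement.** ZLB [5] merges branches and funds conflicts from deposits, under restrictions on the adversary's control of delays. STAKESURE [7] sells insurance backed by slashed stake and relies on a bounded reversion period. VIPER [2] replaces CoBRA's gross volume by net positions and retains the delay bound.

### 1.2 Our Contributions

All results concern deterministic protocols with static validators, permanently locked stake and a fixed supply. We use the parameters $g$ and $K$ from the abstract.

**Impossibility results.** The following hold for every self-healing protocol, quorum-based or not.

- For $2\le m\le K$, a coalition of $n-2f+(m-2)g$ validators can leave honest clients holding $m$ copies of the supply. If $g\le 0$, a coalition of $n-f$ can create any number of copies.
- For $m=2^r\le K$, a coalition of the same size $n-2f+(m-2)g$ can force $r$ consistency violations.

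**Protocol.** For $g\ge1$, ADDER matches both bounds for every coalition size up to $b$.

- *Standard regime.* With at most $f$ faults, it is safe and live.
- *Recovery regime.* After any violation it is live, even if all Byzantine validators stop. It needs no agreement on a restart.
- *Restitution.* It never revokes an accepted payment. Slashed stake covers all double-spent coins whenever any self-healing protocol could guarantee this.

The proof assigns each block a *weight*, the number of correct validators that each of its quorums must contain. When branches merge, their money supplies at most add. We show that the evidence revealed by the merge makes their weights at least add. The money per unit of weight therefore never exceeds its initial value.

## 2. Preliminaries

### 2.1 Model and Assumptions

**Validators.** There is a fixed set $N$ of $n$ validators. Each locks $D$ coins, which can be slashed but not withdrawn.

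**Adversarial model.** The protocol has parameters $f\ge1$ and $b$, with $n\ge3f+1$ and $n-2f\le b<n$. An execution has $f^*\le b$ Byzantine validators and any number of Byzantine clients. The other validators are *correct*, and the other clients are *honest*.

**Network.** The network is partially synchronous [11]. A message sent at time $t$ arrives by $\max\{t,\mathrm{GST}\}+\Delta$, where $\Delta$ is known and GST is not. Clocks are synchronized. Finitely many messages are sent by any given time.

**Cryptography.** Signatures are ideal, and signed messages can be relayed. A party that holds a message also holds all messages nested in it. We write $M_p$ for the messages currently held by $p$.

**Coins and payments.** The genesis coins, excluding stake, have total value $L>0$. A payment is signed by one client. It consumes coins of that client and creates new coins of the same total value. Fees, if any, are ordinary outputs. A new coin is identified by the payment that creates it and an output index. Two distinct payments *conflict* if they consume a common coin.

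For a finite set $T$ of payments, $U(T)$ denotes the total value of the coins that exist at genesis or are created in $T$, and that no payment of $T$ consumes.

**Clients.** There are arbitrarily many clients. An honest client spends only its genesis coins and its outputs of payments that it has accepted, each at most once. It submits a payment by sending it to the validators. Our clients are otherwise silent, as in [1].

**Notation.** Put $h=n-b$ and $g=h-f$. When $g\ge1$, define
$$K=\lfloor h/g\rfloor,\qquad c(m)=n-2f+(m-2)g=b-h+mg,$$
$$w(e)=\max\{g,\ h-b+e\},\qquad \mu(e)=\lfloor w(e)/g\rfloor .$$
Then $K\ge2$, the function $\mu$ is nondecreasing, and $\mu(b)=K$. For integers $m\ge2$,
$$\mu(e)\ge m\iff e\ge c(m).\tag{1}$$

### 2.2 Definitions and Properties

Besides clearing payments, a protocol orders arbitrary *commands*. Following [3], it specifies a function $\mathcal F$ that maps a finite message set $M$ to a log of commands occurring in $M$. We write $\preceq$ for the prefix relation. Two logs are *incompatible* if neither is a prefix of the other.

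**Definition 1 (Violations [3]).** An execution has at least $r$ *consistency violations* if there are finite sets $M_0\subset\dots\subset M_r$ of messages received by correct validators such that $\mathcal F(M_{s-1})\not\preceq\mathcal F(M_s)$ for $s=1,\dots,r$.

An execution is *live* if both of the following hold:

- Each command received by a correct validator is, from some time on, in $\mathcal F(M_p)$ for every correct $p$.
- Each payment submitted by an honest client is eventually accepted by its honest recipients.

**Definition 2 (Self-healing).** A protocol is *$(f,b)$-self-healing* if it is live in every execution with $f^*\le b$ that satisfies at least one of the following:

- **(H1)** $f^*\le f$.
- **(H2)** Honest clients accept two conflicting payments.
- **(H3)** There is a consistency violation.

A large coalition may thus stall the ledger only as long as it has never violated safety.

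**Definition 3 (Restitution).** Each correct validator $p$ maintains a growing set $T_p$ of *honored* payments and a growing set $E_p$ of *slashed* validators. A protocol provides *restitution* if every execution with $f^*\le b$ satisfies:

- **(R1) Reimbursement.** A payment accepted by an honest client, or honored by a correct validator, is eventually honored by all correct validators.
- **(R2) Accountability.** Only Byzantine validators are slashed. A validator slashed by one correct validator is eventually slashed by all.
- **(R3) Conservation.** At all times, $U(T_p)\le L+D|E_p|$ for every correct $p$.

This adapts the definition in [1]. Since delays are unbounded, convergence replaces recovery by a fixed deadline.

## 3. Impossibility Results

We state the results here and prove them in Appendix B.

**The price of a copy.** Opening a fork takes $n-2f$ validators. The adversary then keeps one side unaware of the attack and moves its coins along that side. The other side contains $f$ correct validators and has to heal. Joined by any $g$ fresh validators, it forms a group of size $h$, which must make progress alone. The adversary can use this to spend its coins again after every move.

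**Theorem 3.1.** *Consider any $(f,b)$-self-healing protocol in the model of Section 2.*

1. *If $g\ge1$ and $2\le m\le K$, there is an execution with $c(m)$ Byzantine validators in which honest clients accept, and never spend, coins of total value $mL$.*
2. *If $g\le0$, there is such an execution for every $m$, with $n-f$ Byzantine validators.*

**Repeated violations.** Alternatively, the adversary can let the ledger heal completely and then split it again.

**Theorem 3.2.** *Let $g\ge1$ and $2\le 2^r\le K$. Every $(f,b)$-self-healing protocol in the model of Section 2 has an execution with $c(2^r)$ Byzantine validators and at least $r$ consistency violations. It also has an execution with $b$ Byzantine validators in which correct validators output $K$ pairwise incompatible logs.*

## 4. ADDER: Finalization Rule

From now on $g\ge1$. A block passes through three signing phases: votes, acknowledgments and receipts. Each signed message contains the object that it signs.

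### 4.1 Blocks and Certificates

**Blocks.** A block $v$ contains:

- a round $r(v)\ge1$, a list of commands, and a set $P(v)$ of payments;
- a set $\mathcal B(v)$ of blocks from earlier rounds;
- a set $\mathcal Q(v)$ of quorum certificates for blocks in $\mathcal B(v)$;
- a set $E(v)$ of validators, with a fraud proof against each;
- the funding certificates required by (V4) below.

All of these objects are finite, so the mutually recursive definitions below are well founded. Write $u\sqsubseteq v$ if $u=v$ or $u\in\mathcal B(v)$. Two blocks are *incomparable* if neither is $\sqsubseteq$ the other.

**Quorums.** A set $Q\subseteq N\setminus E(v)$ is a *quorum for $v$* if
$$|N\setminus(Q\cup E(v))|\ \le\ \min\{f,\ b-|E(v)|\}.\tag{2}$$
The *weight* of $v$ is $w(v)=w(|E(v)|)$. The right side of (2) equals $h-w(v)$.

**Certificates.** The following are defined only for valid blocks $v$.

- A *quorum certificate* (QC) $\kappa$ for $v$ is a message consisting of votes for $v$ from a quorum.
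- A *finality certificate* for $v$ is such a QC $\kappa$, with acknowledgments of $\kappa$ from a quorum for $v$ **whose members all voted in $\kappa$**.
- A *confirmation* of $v$ is a finality certificate for $v$, with receipts for $v$ from a quorum.

**Fraud proofs.** A fraud proof against a validator consists of two messages signed by it:

- **(F1)** votes for two incomparable blocks; or
- **(F2)** an acknowledgment of a QC $\kappa$ for a block $u$, and a vote for a block $z$ with $r(z)>r(u)$ and $\kappa\notin\mathcal Q(z)$.

Let $G(M)$ be the set of validators against which $M$ contains a fraud proof. We say that $M$ *convicts* them.

**Validity.** A block $v$ is valid if:

- **(V1)** Each $u\in\mathcal B(v)$ is valid and has $\mathcal B(u)\subseteq\mathcal B(v)$, $\mathcal Q(u)\subseteq\mathcal Q(v)$ and $E(u)\subseteq E(v)$.
- **(V2)** If two QCs in $\mathcal Q(v)$ are for incomparable blocks, their common voters belong to $E(v)$.
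- **(V3)** No payment in $P(v)$ conflicts with a payment in $P(u)$, for any $u\sqsubseteq v$.
- **(V4)** For each non-genesis coin consumed in $P(v)$, the block carries a *funding certificate*. This is a finality certificate for a block containing the payment that created the coin. Its QC belongs to $\mathcal Q(v)$.

Blocks in $\mathcal B(v)$ may contain payments that conflict with one another. This is what allows branches to merge.

### 4.2 Logs

**Levels.** Let $\ell(e)=\lfloor\log_2\mu(e)\rfloor$. The *level* of a block is $\ell(v)=\ell(|E(v)|)$. The level of a message set is $\ell(M)=\ell(|G(M)|)$.

**Chains.** The *rank* of $v$ is $(\ell(v),r(v))$, ordered lexicographically. The *parent* of $v$ is the block of highest rank with a QC in $\mathcal Q(v)$, if there is one. All ties are broken by a fixed order. By (V1), a parent has strictly lower rank than its child.

The *chain* of $v$ consists of $v$ and its iterated parents. The *log* of $v$ lists the commands on this chain, oldest first. Two blocks *diverge* if neither lies on the other's chain.

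**Output.** $\mathcal F(M)$ is the log of the highest-round block of level $\ell(M)$ that has a confirmation in $M$. It is empty if there is no such block.

### 4.3 Rounds

Round $r$ starts at time $5\Delta(r-1)$, and leaders rotate round-robin. At each instant, deliveries precede actions. A validator forwards every new message, including its own, to all validators.

**Algorithm 1 (validator $p$ in round $r$).**

1. **Propose, at offset $0$.** If $p$ leads the round, it signs and sends the following block $v$.
   - $\mathcal B(v)$ consists of all valid blocks of earlier rounds that $p$ holds, and $\mathcal Q(v)$ of all QCs that it holds for them.
   - $E(v)=G(M_p)$.
   - The commands are those held by $p$ that are missing from the parent's log.
   - $P(v)$ consists of the held payments that conflict with no held payment and for which $p$ can satisfy (V4).
2. **Vote, at offset $\Delta$.** Vote for one valid round-$r$ block $v$ signed by the leader, if there is one such that $\mathcal B(v)$ contains every block $p$ has voted for and $\mathcal Q(v)$ contains every QC $p$ has acknowledged.
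3. **Certify, at offset $2\Delta$.** The leader collects all votes that it holds for its block $v$ from validators outside $E(v)$. If they form a QC, it signs and sends that QC.
4. **Acknowledge, at offset $3\Delta$.** Acknowledge one leader-signed QC for a round-$r$ block, if there is one containing $p$'s vote.
5. **Send receipts, at any time.** On holding a finality certificate for a block $v$ with $\ell(v)=\ell(M_p)$, send a receipt for $v$.
6. **Notify, at any time.** On holding a confirmation of $v$, send it to the recipients of the payments in $P(v)$.

**Client confirmation.** A client accepts a payment when it holds a confirmation of a block containing it.

## 5. ADDER: Recovery Mechanism

Recovery has no separate phase. Validators continue to run Algorithm 1.

**Detecting conflicts.** Every confirmation includes a receipt from a correct validator, which holds and forwards a finality certificate. Evidence therefore reaches all correct validators without help from clients.

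**Restoring liveness.** Every violation convicts at least $n-2f$ validators. After that, (2) asks for only $h$ signatures, which the correct validators can supply alone. Each block carries its own evidence, so validators need not agree on the convicted set.

**Execution and reimbursement.** Validator $p$ sets $E_p=G(M_p)$. It lets $T_p$ be the union of $P(v)$ over all blocks $v$ for which it holds a finality certificate, of any level and on any branch. A payment that appears in several blocks counts once. The outputs of conflicting payments all remain spendable. Slashed stake backs the excess $U(T_p)-L$, and any surplus stays in reserve for later claims.

## 6. Security Guarantees

We sketch the arguments here. Appendix A gives the proofs.

**Theorem 6.1.** *In the model of Section 2 with $g\ge1$, ADDER is $(f,b)$-self-healing. Every execution with $f^*\le b$ satisfies the following.*

1. *Properties (R1) and (R2) hold, and $U(T_p)\le\mu(|E_p|)\,L$ for every correct $p$ at all times.*
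2. *There are at most $\lfloor\log_2\mu(f^*)\rfloor$ consistency violations. If $f^*<n-2f$, there are none, and honest clients never accept conflicting payments.*
3. *Among the logs $\mathcal F(M)$, where $M$ ranges over finite sets of messages of the execution, every pairwise incompatible family has fewer than $2K$ members.*

**Safety.** Two diverging finalized blocks of one level convict enough validators to raise the level. The log can therefore be rolled back only when the level rises.

**Liveness.** After GST, a correct leader's block includes everything that correct validators have voted for or acknowledged, so they all support it. They form a quorum if $f^*\le f$, or once a violation has been exposed.

**Recovery and economic restitution.** We show inductively that the history of a block of weight $w$ holds at most $\lfloor w/g\rfloor L$ coins. The difficulty is that a block may merge many finalized blocks without seeing their acknowledgments, so most pairs may yield no evidence. Lemma 7 shows that the evidence from a *single* incomparable pair pays for the weights of *all* the merged blocks.

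Combining Theorem 6.1 with Section 3 gives two characterizations in our model.

**Corollary 6.2.** *An $(f,b)$-self-healing protocol with restitution exists if and only if $g\ge1$ and*
$$L\ \le\ L^*:=\frac{c(K)}{K-1}\,D=\Big(g+\frac{b-f}{K-1}\Big)D .$$

**Corollary 6.3.** *Let $b<n-f$ and $r\ge0$. An $(f,b)$-self-healing protocol with at most $r$ consistency violations in every execution exists if and only if*
$$b<n-f-\frac{f}{2^{r+1}-1}.$$

**Rational coalitions.** Suppose that honored payments between a coalition and honest clients are exchanged for goods at face value. The coalition's net goods then equal the increase in honest holdings. Adding the change in its own liquid holdings gives $U(T_p)-L$. For $L\le L^*$ this is at most its slashed stake, so double-spending yields no profit for coalitions of up to $b$ validators. We make no claim about incentives to censor.

## 7. Case Study

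We evaluate the formulas for $n=100$ and $f=33$. The total stake is $100D$.

| Byzantine bound $b$ | $g$ | Copies $K$ | Lifetime violations | Largest supply $L^*$ |
|---|---|---|---|---|
| 50 | 17 | 2 | 1 | $34D$ |
| 55 | 12 | 3 | 1 | $23D$ |
| 60 | 7 | 5 | 2 | $13.75D$ |
| 64 | 3 | 12 | 3 | $\approx5.8D$ |
| 66 | 1 | 34 | 5 | $2D$ |

Against half of the validators, a liquid supply of about a third of the stake is fully protected, however often it changes hands and however long a partition lasts. At the extreme $n=3f+1$, $b=2f$, the protected supply is only $2D$. By Theorem 3.1, no self-healing protocol protects more.

## 8. Limitations and Extensions

**Locked stake and fixed supply.** The partially synchronous impossibility proofs of [1] use either stake withdrawals or unbounded funds, and our model excludes both. Some restriction on withdrawals is necessary for slashing in partial synchrony [10]. We do not treat changing validator sets or minted rewards.

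**Rollback of the order.** Accepted payments are permanent. The order of commands can be rolled back only a bounded number of times, but to any depth. Unbounded depth is unavoidable in partial synchrony [3].

**General applications.** We prove restitution only for payments. For arbitrary commands, Theorem 6.1(3) bounds the number of incompatible histories that clients can ever be shown. By Theorem 3.2, that bound is within a factor of two of optimal.

**Equivocating payers.** A client that signs conflicting payments may freeze its own coins, as in FastPay [15].

**Efficiency.** Blocks carry their history, and validators forward everything. We have not optimized communication. Unlike CoBRA, ADDER is a standalone protocol and does not wrap an existing one.

## 9. Related Work

**Counting branches.** The bound $K$ on the simultaneous branches of one fork is a known quorum count, used in [5]. Bezerra and Kuznetsov [9] give tight bounds on how often one coin can be spent under a general quorum system. Our bound also follows the *descendants* of a coin through repeated forks, merges and changes of quorum.

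**Stake against liquidity.** STAKESURE [7] compares stake with total locked value, and VIPER [2] observes that a chain of payments is at risk only once. STAKE [8] bounds liquidity relative to stake in order to deter rational players, assuming that partitions succeed with limited probability. Our adversary is Byzantine and controls all delays before GST.

**Protocol ingredients.** Voting and locking follow Tendermint [14], and (F2) is a standard forensic condition [13]. Convicting signers of incomparable sets comes from accountable lattice agreement [12]. Quorums that shrink with convictions appear in [5, 6]. Receipts play the role of Orcaella's witness round [6] and of CoBRA's on-chain finality votes [1]. Our lower bounds build on the partition argument of [11], which [3] iterates for repeated violations.

## References

1. Z. Avarikioti, E. Kokoris Kogias, R. Neiheiser, C. Stefo. CoBRA: A universal strategyproof confirmation protocol for quorum-based Proof-of-Stake blockchains. arXiv:2503.16783.
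2. Z. Avarikioti, C. Blum, D. Mader, R. Neiheiser, C. Stefo. VIPER: Scalable volume tracking for economic safety and accountability. arXiv:2612.33652.
3. A. Lewis-Pye, T. Roughgarden. Beyond optimal fault-tolerance. AFT 2025. arXiv:2501.06044.
4. T. Gong, G. F. Camilo, K. Nayak, A. Lewis-Pye, A. Kate. Recover from excessive faults in partially-synchronous BFT SMR. USENIX Security 2025.
5. A. Ranchal-Pedrosa, V. Gramoli. ZLB, a blockchain tolerating colluding majorities. arXiv:2305.02498.
6. L. Kokoris-Kogias, A. Sonnino. Orcaella: Recoverable flexible consensus. arXiv:2607.04789.
7. S. Deb, R. Raynor, S. Kannan. STAKESURE: Proof of Stake mechanisms with strong cryptoeconomic safety. arXiv:2401.05797.
8. Z. Naderi, V. Gramoli. STAKE: Preventing a colluding majority from double spending. arXiv:2610.01169.
9. J. P. Bezerra, P. Kuznetsov. How to tame multiple spending in decentralized cryptocurrencies. arXiv:2205.14076.
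10. E. Budish, A. Lewis-Pye, T. Roughgarden. The economic limits of permissionless consensus. arXiv:2405.09173.
11. C. Dwork, N. Lynch, L. Stockmeyer. Consensus in the presence of partial synchrony. JACM, 1988.
12. L. Freitas de Souza, P. Kuznetsov, T. Rieutord, S. Tucci-Piergiovanni. Accountability and reconfiguration: Self-healing lattice agreement. OPODIS 2021.
13. P. Sheng, G. Wang, K. Nayak, S. Kannan, P. Viswanath. BFT protocol forensics. CCS 2021.
14. E. Buchman, J. Kwon, Z. Milosevic. The latest gossip on BFT consensus. arXiv:1807.04938.
15. M. Baudet, G. Danezis, A. Sonnino. FastPay: High-performance Byzantine fault tolerant settlement. AFT 2020.

## Appendix A. Analysis

Fix an execution of ADDER with $f^*\le b$. All messages below belong to it. Fix a set $H$ of exactly $h$ correct validators and let $B=N\setminus H$. Then $|B|=b$, and $B$ contains every Byzantine validator.

The *absent set* of a quorum $Q$ for $v$ is $N\setminus(Q\cup E(v))$. By (2), it has at most $h-w(v)$ members.

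### A.1 Lemmas for Proving Safety

**Lemma 1.** *No correct validator is convicted. Every quorum for a valid block $v$ contains at least $w(v)\ge1$ members of $H$.*

*Proof.* A correct validator votes at most once per round, and each block it votes for includes all blocks it voted for earlier. This excludes (F1). It acknowledges a QC only in the round of the QC's block, and all blocks it later votes for include that QC. This excludes (F2).

Hence $E(v)\cap H=\emptyset$. A member of $H$ outside a quorum is therefore in the absent set, which has at most $h-w(v)$ members. ∎

**Lemma 2.** *Let $M$ contain valid blocks $u$ and $v$, and let $Q$ and $Q'$ be quorums for them. If $Q\cap Q'\subseteq G(M)$, then*
$$h-b+|G(M)|\ge w(u)+w(v).$$
*In particular, $|G(M)|\ge n-2f$.*

*Proof.* The set $G(M)$ contains $E(u)$, $E(v)$ and $Q\cap Q'$. So every validator outside it lies in one of the two absent sets, and $n-|G(M)|\le2h-w(u)-w(v)$. Substituting $n=h+b$ gives the inequality. Each absent set has at most $f$ members, which gives the last claim. ∎

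**Lemma 3.** *If $M$ contains QCs for blocks $u$ and $v$ that carry conflicting payments, then $|G(M)|\ge n-2f$.*

*Proof.* By (V3), the blocks are incomparable. The common voters of the two QCs are convicted by (F1), and Lemma 2 applies. ∎

**Lemma 4.** *If $M$ contains finality certificates for diverging blocks $u$ and $v$ of the same level $j$, then $\ell(M)>j$.*

*Proof.* Assume $r(u)\le r(v)$. Let $\kappa$ be the QC in the certificate for $u$, and let $Q$ be its acknowledging quorum. Let $z$ be the lowest-ranked block on the chain of $v$ whose rank is at least that of $u$. Then $\ell(z)=j$, $r(z)\ge r(u)$ and $z\ne u$. The set $M$ contains a QC for $z$, either in the certificate for $v$ or inside the child of $z$. Let $Q'$ be its voters.

*Case 1: $r(z)=r(u)$.* Then $u$ and $z$ are incomparable. Every member of $Q$ voted in $\kappa$, so (F1) convicts $Q\cap Q'$.

*Case 2: $r(z)>r(u)$.* If $\kappa$ were in $\mathcal Q(z)$, the parent of $z$ would have rank at least that of $u$, contrary to the choice of $z$. So (F2) convicts $Q\cap Q'$.

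Both $u$ and $z$ have weight at least $2^jg$. Lemma 2 gives $w(|G(M)|)\ge2^{j+1}g$, so $\ell(M)\ge j+1$. ∎

### A.2 Lemmas for Proving Liveness

**Lemma 5.** *If (H1), (H2) or (H3) holds, the execution is live.*

*Proof.* **The correct validators form a quorum.** We claim that from some time on, every block $v$ of a correct leader has $f^*-|E(v)|\le f$. Under (H1) this is immediate.

Under (H2), each of the two confirmations has a correct receipt signer by Lemma 1. These validators hold and forward QCs for the two blocks, and Lemma 3 applies.

Under (H3), we use the following fact:
$$M\subseteq M'\ \text{ and }\ \ell(M)=\ell(M')\quad\Longrightarrow\quad\mathcal F(M)\preceq\mathcal F(M').\tag{3}$$
It holds because, by Lemma 4, the blocks of level $\ell(M')$ confirmed in $M'$ lie on one chain. A violation therefore yields a finite set of positive level among the messages received by correct validators. By (1), this set convicts at least $n-2f$ validators.

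So under (H2) or (H3), forwarding ensures that correct leaders eventually have $|E(v)|\ge n-2f$. Then $f^*-|E(v)|\le b-n+2f=f-g$, which proves the claim. Since also $f^*-|E(v)|\le b-|E(v)|$, the correct validators form a quorum for $v$.

**Correct leaders obtain finality certificates.** Consider a round with a correct leader that starts after this time and after $\mathrm{GST}+\Delta$. Its block $v$ is valid:

- (V1) and (V2) hold because the leader holds all nested messages and sets $E(v)=G(M_p)$.
- (V3) and (V4) hold by the choice of $P(v)$.

The leader has received all earlier votes and acknowledgments of correct validators. So all correct validators vote for $v$. Their votes all appear in the leader's QC, and they all acknowledge it. By offset $4\Delta$, each of them holds a finality certificate for $v$.

**These blocks are confirmed.** The levels $\ell(M_p)$ are nondecreasing and bounded, and all evidence is forwarded. So from some time on, all correct validators have the same constant level. Every later block of a correct leader has this level and receives a receipt from every correct validator. It is therefore confirmed at all of them.

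**Inclusion.** A command received by a correct validator is in the log of every sufficiently late block of a correct leader. By Lemma 4 and (3), it enters each $\mathcal F(M_p)$ and stays there.

A payment of an honest client conflicts with no other payment. Each of its non-genesis inputs comes from a confirmed block. By Lemma 1, a correct validator holds and forwards a finality certificate for that block. Every sufficiently late correct leader therefore includes the payment, and its recipients receive a confirmation. ∎

### A.3 Lemmas for Recovery

Call a set $T$ of payments *closed* if each coin that it consumes is a genesis coin or is created in $T$.

**Lemma 6.** *For finite sets of payments:*

1. *$U(T\cup T')\le U(T)+U(T')$.*
2. *If $T'\subseteq T$ are closed and no payment in $T\setminus T'$ conflicts with a payment in $T$, then $U(T)=U(T')$.*

*Proof.* A coin counted in $U(T\cup T')$ is counted in $U(T)$ or in $U(T')$. This proves the first part.

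For the second, let $\nu_T(x)$ be the number of payments in $T$ that consume coin $x$. Payments preserve value, so a closed set $T$ satisfies
$$U(T)=L+\sum_x \mathrm{val}(x)\max\{\nu_T(x)-1,\,0\}.$$
A coin consumed in $T\setminus T'$ has $\nu_T(x)=1$ and contributes to neither sum. All other terms are the same for $T$ and $T'$. ∎

Call a QC *final* if it is the acknowledged QC of some finality certificate. Write $v_\kappa$ for the block of a QC $\kappa$. Write $\kappa<\kappa'$ if $\kappa\in\mathcal Q(v_{\kappa'})$. By (V1) and the ordering of rounds, $<$ is a strict partial order, and $\sqsubseteq$ is a partial order on valid blocks. Moreover, $\kappa<\kappa'$ implies $v_\kappa\sqsubseteq v_{\kappa'}$.

**Lemma 7 (Weights add).** *Let $\kappa_1,\dots,\kappa_k$, with $k\ge2$, be distinct final QCs, no two of which are related by $<$. Let $v_1,\dots,v_k$ be their blocks. Let $E\subseteq B$ contain $E(v_1)$, $E(v_2)$ and the common voters of $\kappa_1$ and $\kappa_2$. Then*
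$$\sum_{i=1}^k w(v_i)\le w(|E|).$$

*Proof.* Let $Q_i$ be the acknowledging quorum in a finality certificate on $\kappa_i$, and let $A_i$ be its absent set.

The sets $Q_i\cap H$ are pairwise disjoint. To see this, suppose that a correct validator acknowledged two distinct QCs. It did so in different rounds, and it voted for the block of the later QC after acknowledging the earlier one. By the voting rule, the two QCs are then related by $<$.

By Lemma 1, $A_i\cap H=H\setminus Q_i$. Therefore
$$|A_i\cap B|\le\big(h-w(v_i)\big)-\big(h-|Q_i\cap H|\big)=|Q_i\cap H|-w(v_i).$$

Every member of $Q_1\cap Q_2$ voted in both $\kappa_1$ and $\kappa_2$, and so belongs to $E$. Hence $B\setminus E\subseteq A_1\cup A_2$, and
$$b-|E|\ \le\ \sum_{i=1}^2|A_i\cap B|\ \le\ \sum_{i=1}^k|A_i\cap B|\ \le\ h-\sum_{i=1}^kw(v_i).$$
Thus $\sum_i w(v_i)\le h-b+|E|\le w(|E|)$. ∎

Call a finite set $S$ of final QCs *funded* if, for each $\kappa\in S$, the QCs of the funding certificates of $v_\kappa$ are in $S$. By (V4), these QCs are below $\kappa$. So every subset of a funded set $S$ that is downward closed in $(S,<)$ is funded.

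For funded $S$, the set $T(S)=\bigcup_{\kappa\in S}P(v_\kappa)$ is closed. Let $E(S)$ consist of the members of $E(v_\kappa)$ for all $\kappa\in S$, together with the common voters of any two QCs in $S$ whose blocks are incomparable. The set $E(S)$ grows with $S$. Any message set containing $S$ convicts it, so $E(S)\subseteq B$.

**Lemma 8 (Supply invariant).** *Every funded set $S$ satisfies $U(T(S))\le\mu(|E(S)|)\,L$.*

*Proof.* We use induction on $|S|$. If $S$ is empty, then $U(T(S))=L$, and $\mu\ge1$. Otherwise, let $\kappa_1,\dots,\kappa_k$ be the maximal elements of $(S,<)$, with blocks $v_1,\dots,v_k$.

*Case 1: the blocks $v_i$ are pairwise comparable.* This includes $k=1$. Number them so that $v_i\sqsubseteq v_1$ for all $i$. Then $v_\kappa\sqsubseteq v_1$ for every $\kappa\in S$. By (V3), no payment in $P(v_1)$ conflicts with a payment in $T(S)$.

The set $S'=S\setminus\{\kappa_1\}$ is funded, and Lemma 6(2) gives $U(T(S))=U(T(S'))$. The claim follows from the induction hypothesis, since $E(S')\subseteq E(S)$.

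*Case 2: two of the blocks, say $v_1$ and $v_2$, are incomparable.* Let $S_i=\{\kappa\in S:\kappa\le\kappa_i\}$. These are funded proper subsets of $S$, and their union is $S$.

We claim that $E(S_i)\subseteq E(v_i)$. The sets $E(v_\kappa)$ with $\kappa\in S_i$ are covered by (V1). The block $v_i$ is comparable with the block of every QC in $S_i$. So two QCs in $S_i$ with incomparable blocks both lie in $\mathcal Q(v_i)$, and (V2) covers their common voters.

Now apply Lemma 6(1), the induction hypothesis, and Lemma 7 with $E=E(S)$:
$$U(T(S))\le\sum_{i=1}^kU(T(S_i))\le L\sum_{i=1}^k\Big\lfloor\frac{w(v_i)}{g}\Big\rfloor\le L\Big\lfloor\frac{w(|E(S)|)}{g}\Big\rfloor=\mu(|E(S)|)\,L .$$
∎

### A.4 Final Theorems

**Proof of Theorem 6.1.** Lemma 5 shows that ADDER is self-healing.

*Part 1.* An accepted payment lies in a block with a correct receipt signer, which holds a finality certificate for that block. Correct validators forward all certificates and all evidence. Together with Lemma 1, this gives (R1) and (R2).

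Let $S$ be the set of QCs on which $p$ holds finality certificates. It is funded, because blocks carry their funding certificates. We have $T(S)=T_p$ and $E(S)\subseteq E_p$, so Lemma 8 gives the bound.

*Part 2.* By (3), the levels of the sets $M_0\subset\dots\subset M_r$ in Definition 1 strictly increase. By Lemma 1, they are at most $\ell(f^*)=\lfloor\log_2\mu(f^*)\rfloor$. If $f^*<n-2f$, this is zero by (1), and Lemma 3 excludes conflicting accepted payments.

*Part 3.* Pairwise incompatible logs come from pairwise diverging confirmed blocks. A correct validator never sends receipts for two diverging blocks of the same level $j$. At the second receipt it would hold both finality certificates, so its level would exceed $j$ by Lemma 4.

By Lemma 1, each confirmed block of level $j$ has receipts from at least $2^jg$ members of $H$. The family thus has at most $\lfloor h/(2^jg)\rfloor=\lfloor K/2^j\rfloor$ blocks of level $j$. The sum over $j\ge0$ is less than $2K$. ∎

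**Proof of Corollary 6.2.** *Necessity.* In the executions of Theorem 3.1, (R1) eventually forces $U(T_p)\ge mL$. Then (R2) and (R3) give $(m-1)L\le f^*D$. If $g\le0$, this fails for large $m$. If $g\ge1$, the choice $m=K$ gives $L\le L^*$.

*Sufficiency.* By Theorem 6.1, only (R3) remains to be checked. Let $m=\mu(|E_p|)\le K$, so that $U(T_p)-L\le(m-1)L$. If $m=1$, we are done. Otherwise $|E_p|\ge c(m)$ by (1). Since $b>f$, the ratio
$$\frac{c(m)}{m-1}=g+\frac{b-f}{m-1}$$
decreases in $m$. Hence $(m-1)L\le(m-1)L^*\le c(m)D\le|E_p|D$. ∎

**Proof of Corollary 6.3.** By Theorems 3.2 and 6.1, the optimal worst-case number of violations is $\lfloor\log_2K\rfloor$. It is at most $r$ exactly when $h<2^{r+1}(h-f)$. Substituting $h=n-b$ gives the stated inequality. ∎

## Appendix B. Proofs of the Impossibility Results

We say that a group of parties is *isolated* during an interval if:

- its members follow the protocol;
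- messages pending between members are delivered at the start of the interval;
- new messages between members arrive within $\Delta$;
- no other message reaches them.

### Proof of Theorem 3.1

Begin with a fault-free period in which all coins are paid to a client $o_0$, who merges them into one coin $x_0$ of value $L$. We count time from the end of this period. Fix a set $R$ of $f$ validators and let $A=N\setminus R$.

**Part 1.** Choose disjoint sets $C_0,\dots,C_{m-2}\subseteq A$ with $|C_0|=n-2f$ and $|C_j|=g$ for $j\ge1$. This is possible because their total size is $c(m)\le b<|A|$.

*Main run.* Isolate $A$ with clients $o_0,\dots,o_{m-1}$. For $j=0,\dots,m-2$, client $o_j$ pays $x_j$ to $o_{j+1}$ at time $t_j$, creating a coin $x_{j+1}$ of value $L$. This is an execution in which $R$ is Byzantine and silent, so it is live by (H1). We can therefore choose $0=t_0<t_1<\dots<t_{m-1}$ so that each $o_j$ with $j\ge1$ accepts $x_j$ before $t_j$.

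*Side runs.* For $j=0,\dots,m-2$, copy the states of $C_j$ and $o_j$ at time $t_j$, just before $o_j$ pays. Messages sent by the originals before that moment count as sent by the copies too. The copies follow the protocol but receive nothing until a time $s_j\ge t_j$. We set $s_0=0$ and choose the later times below.

Let $z_0,\dots,z_{m-2}$ be fresh clients. Let the group $\Gamma_j$ consist of $R$, the copies of $C_j$ and $o_j$, and the clients $z_0,\dots,z_j$. In side run $j$, the group $\Gamma_j$ is isolated during $[s_j,s_{j+1})$. At time $s_j$, the copy of $o_j$ pays $x_j$ to $z_j$.

We show by induction on $j$ that $z_j$ accepts if $s_{j+1}$ is large enough.

*World $j$.* The members of $\Gamma_j$ are the only correct validators and honest clients, and $\mathrm{GST}=s_j$. The other parties play their roles in the main run until $t_j$ and in side runs $0,\dots,j-1$. They are otherwise silent. This is a legal execution, because the parties copied in the earlier side runs are all Byzantine here. The views of $\Gamma_j$ are those of side run $j$ continued forever.

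- In World $0$, the Byzantine validators are $A\setminus C_0$. There are $f$ of them, so (H1) holds.
- In World $j\ge1$, the correct validators are $R\cup C_j$. There are $f+g=h$ of them, so $f^*=b$. The honest clients $o_j$ and $z_{j-1}$ have accepted different payments consuming $x_{j-1}$, so (H2) holds.

In both cases $o_j$ spends $x_j$ only once, and liveness makes $z_j$ accept. Choose $s_{j+1}$ later than this acceptance and later than $t_{j+1}$.

*The attack.* Corrupt $C_0,\dots,C_{m-2}$ and $o_0,\dots,o_{m-2}$. Each corrupted party runs both its original and its copy. Schedule the main run and all side runs as above, and put GST after they end. This execution has $c(m)$ Byzantine validators. The honest clients $z_0,\dots,z_{m-2}$ and $o_{m-1}$ accept $m$ distinct coins of value $L$ and never spend them.

**Part 2.** Now $|A|=n-f\le b$. Corrupt $A$ and $o_0$, and run $m$ copies of them. Isolate the $j$-th copy with a fresh honest client $z_j$, to whom it pays $x_0$. Each $z_j$ sees an execution in which only the validators in $R$ are Byzantine. By (H1), it accepts. Put GST after all $m$ acceptances. ∎

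### Proof of Theorem 3.2

**Choosing the groups.** Let $B_0=\emptyset$. For $s=1,\dots,r$, choose sets $Q_s$ and $Q_s'$ with union $N\setminus B_{s-1}$. Each has size $n-f$ if $s=1$, and size $h$ otherwise. Put $B_s=B_{s-1}\cup(Q_s\cap Q_s')$.

We check by induction that these sets exist and that $|B_s|=c(2^s)$. For $s=1$, the intersection has $n-2f=c(2)$ members. For $s\ge2$, the set $N\setminus B_{s-1}$ has $2h-2^{s-1}g$ members, which is between $h$ and $2h$. So two sets of size $h$ can cover it, and their intersection has $2^{s-1}g$ members. This gives $|B_s|=c(2^s)$.

**The attack.** Corrupt $B_r$. In stage $s$, each validator in $Q_s\cap Q_s'$, which has followed the protocol so far, splits into two copies. Isolate $Q_s$ and $Q_s'$ separately, and give each group its own fresh command.

Each group sees an execution in which its members are the correct validators and GST is the start of the stage. For $s=1$, that execution satisfies (H1). For $s\ge2$, it has $b$ Byzantine validators and satisfies (H3), as shown next. So it is live.

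Fix $p_s\in Q_s\cap Q_s'$. By liveness, its two copies eventually hold message sets $X_s$ and $X_s'$ whose logs contain their respective commands. Neither set contains the other group's command, so $\mathcal F(X_s)$ and $\mathcal F(X_s')$ are incompatible. The stage ends when $p_s$ has relayed $X_s\cup X_s'$ to all validators, after which $B_s$ falls silent. At least one of the two logs is not a prefix of $\mathcal F(X_s\cup X_s')$. This supplies (H3) for all later stages. The actual GST comes after stage $r$.

**Counting violations.** Let $M_r=X_r\cup X_r'$. For $s=r,\dots,1$, choose $M_{s-1}\in\{X_s,X_s'\}$ with $\mathcal F(M_{s-1})\not\preceq\mathcal F(M_s)$. This is possible because incompatible logs cannot both be prefixes of one log. For $s<r$, both $X_{s+1}$ and $X'_{s+1}$ contain $X_s\cup X_s'$, so the chosen sets are nested. All of them were relayed to correct validators. They witness $r$ violations with $c(2^r)$ Byzantine validators.

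**Incompatible logs.** Corrupt $b$ validators and choose $K$ disjoint groups of $g$ correct validators, which is possible because $Kg\le h$. Isolate each group with its own copy of the corrupted validators, and give it a fresh command. Each isolated set has $b+g=n-f$ validators, so by (H1) it outputs a log containing its own command. That log contains none of the other fresh commands. Putting GST after these outputs gives $K$ pairwise incompatible logs. ∎
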